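\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,a4}
\def\MMD{\mathsf{MMD}}
\def\SX{{\mathscr X}}
\def\SH{\mathcal{H}}
\def\SO{\mathcal{O}}
\def\TT{^\top}
\def\eb{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fin}{\mbox{}~\hfill$\lhd$}
\newcommand{\carre}{\mbox{}~\hfill\rule{2mm}{2mm}\par\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Greedy minimisation of a Maximum Mean Discrepancy by coordinate descent can be slower than Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the coordinate-descent version of Sequential Bayesian Quadrature (SBQ), which adds at each iteration the point and the weight that most reduce the Maximum Mean Discrepancy (MMD) to a probability measure $\mu$. A bound of order $1/n$ on its squared MMD was stated by Pronzato (2021), who considered it pessimistic. We show that this rate fails by a power of $n$, already for the Gaussian kernel on the real line. There is $\delta>0$ such that, for every large $n$, the squared MMD after $n$ iterations is at least $n^{-1+\delta}$ for some set of $\SO(\log n)$ candidates, with $\mu$ uniform on two of them. The same holds for Mat\'ern 3/2 kernels in dimension three, and for Gaussian mixtures with independently sampled candidates. We also prove a replacement for the stated bound, of order $n^{-0.365\ldots}$ and valid for any target.
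\end{abstract}

{\small {\bf keywords} Maximum Mean Discrepancy; sequential Bayesian quadrature; coordinate descent; matching pursuit; Gaussian kernel; lower bound}

\section{Introduction and motivation}

\paragraph{Background.} Pronzato (2021) analyses greedy algorithms that approximate a probability measure $\mu$ by a measure $\xi_n$ supported on a finite candidate set $\SX_C$. One of them, SBQ-CD, is a cheap version of SBQ in which past weights are frozen, while the new point and its (unconstrained) weight are optimised. For a kernel with $K(x,x)=1$, Theorem~8 of that paper states that SBQ and SBQ-CD both satisfy
\begin{equation}\label{claim}
\MMD_K^2(\mu,\xi_n)\leq M_C^2+\frac{4}{n+13/3}\,,
\end{equation}
with $M_C$ the smallest MMD of a probability measure on $\SX_C$. SBQ-CD is then used to locate the sources of pessimism in \eqref{claim}, and it is natural to ask how much better it does for the smooth kernels used in practice.

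For SBQ itself, smoothness is now known to help. Following entropy bounds for the orthogonal greedy algorithm (Siegel and Xu, 2022), Karvonen and Santin (2026) obtain optimal rates for Sobolev kernels and doubling measures. SBQ-CD, on the other hand, is matching pursuit (Mallat and Zhang, 1993), also called the pure greedy algorithm, for the dictionary $\{K(x,\cdot)\}$. For an arbitrary dictionary in a Hilbert space and a target in its convex hull, the squared error of matching pursuit is $\SO(n^{-0.365\ldots})$; see DeVore and Temlyakov (1996), Konyagin and Temlyakov (1999) and Sil'nichenko (2004). Livshitz and Temlyakov (2003) showed that the rate $1/n$ can fail, and Klusowski and Siegel (2023) that Sil'nichenko's exponent is optimal.

These results already make \eqref{claim} implausible for SBQ-CD with an \emph{arbitrary} kernel. But their dictionaries are sequences in $\ell^2$ built for the purpose, and they say nothing about a given kernel. Once $K$ is fixed on the real line, a dictionary of $C$ elements has only $C$ free parameters, and for the Gaussian kernel its Gram matrix is totally positive. We are not aware of an earlier example where matching pursuit over translates of a standard kernel misses the rate $1/n$.

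\paragraph{Claims and hint of the contents.} We show that SBQ-CD can be polynomially slower than Monte Carlo for the Gaussian kernel in every dimension $d\geq1$, and for the Mat\'ern 3/2 kernel when $d\geq3$. These are the two kernels used by Pronzato (2021). The candidates form a chain of close pairs of points. We prove that on such a chain the algorithm solves a succession of $\ell^1$ minimisation problems, each of which multiplies the coefficients of the residual by about $5/4$. We also show that \eqref{claim} becomes correct, with the same first term $M_C^2$, when its second term is replaced by $\SO(n^{-0.365\ldots})$.

\paragraph{Paper organisation.} Section~\ref{S:basic} defines the algorithm. Lower and upper bounds are stated in Section~\ref{S:perf}, and Section~\ref{S:random} treats random and infinite candidate sets. The two constructions are in Section~\ref{S:examples}, and Section~\ref{S:concl} concludes. Appendix~A solves the $\ell^1$ problem and Appendix~B contains the proofs.

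\section{Maximum Mean Discrepancy and coordinate descent}\label{S:basic}

\subsection{Notation}

The kernel $K$ is strictly positive definite, with $K(x,x)=1$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the scalar product and norm of its reproducing kernel Hilbert space $\SH_K$, and $\phi(x)=K(x,\cdot)$. The potential of a signed measure $\nu$ is $P_\nu=\int\phi\,\mathrm{d}\nu$, and $\MMD_K(\mu,\xi)=\|P_\mu-P_\xi\|$. Canonical basis vectors are denoted by $\eb_l$ and the $\ell^1$ norm by $|\cdot|_1$. With $\theta>0$ and $k_\theta(t)=(1+\theta|t|)\exp(-\theta|t|)$, we consider
\begin{description}
\item[(G)] $K(x,x')=\exp(-\theta|x-x'|^2)$ on $\mathbb{R}^d$, $d\geq1$;
\item[(M)] $K(x,x')=\prod_{i}k_\theta(x_i-x_i')$ or $K(x,x')=k_\theta(|x-x'|)$ on $\mathbb{R}^d$, $d\geq3$.
\end{description}

\subsection{The algorithm SBQ-CD}

Starting from $\xi_0=0$, the algorithm minimises $\MMD_K(\mu,\xi_n+w\delta_x)$ over $x\in\SX_C$ and $w\in\mathbb{R}$.\footnote{This is the definition used in the proof of Theorem~8 of Pronzato (2021). In the displayed selection rule of Section~5 there, the current measure carries a tilde.} In terms of the residual $r_n=P_\mu-P_{\xi_n}$, step $n$ selects $x\in\SX_C$ such that
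\begin{equation}\label{CD}
|r_n(x)|=\lambda_n=\max_{\SX_C}|r_n|\,,\quad\mbox{and sets}\quad r_{n+1}=r_n-r_n(x)\,\phi(x)\,.
\end{equation}
All our results hold however ties are broken. The \emph{mass} of a set of steps is the sum of their $\lambda_n$. Since $\|r_{n+1}\|^2=\|r_n\|^2-\lambda_n^2$, we have (with $0/0=0$)
\begin{equation}\label{energy}
\sum_{i\geq n}\lambda_i^2/\|r_i\|\leq2\,\|r_n\|\,.
\end{equation}

\begin{rmk}
The derivation of \eqref{claim} for SBQ-CD reuses a convexity inequality obtained from $\ip{r_n}{P_{\xi_n}}=0$. This identity holds when all weights are optimal, but not when past weights are frozen. Our counterexamples do not concern the other algorithms of Pronzato (2021). \fin
\end{rmk}

Table~\ref{Tb} collects the bounds.

\begin{table}[h!]
\centering\small
\caption{\small Bounds on $\MMD_K^2(\mu,\xi_n)$ for kernels with $K(x,x)=1$.}\label{Tb}
\begin{tabular}{llll}
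\toprule
Method & Kernel & Bound & Theorem\\
\midrule
Monte Carlo & any & $\leq1/n$ in expectation & classical\\
SBQ-CD & (G), (M) & $\geq n^{-1+\delta}$ for some instance with $M_C=0$ & \ref{Th:main}\\
SBQ-CD & any & $\leq M_C^2+c\,n^{-0.365\ldots}$ for every instance & \ref{Th:upper}\\
\bottomrule
\end{tabular}
\end{table}

\section{Performance analysis of SBQ-CD}\label{S:perf}

\subsection{A lower bound for standard kernels}

\begin{thm}\label{Th:main}
Let $K$ be of type (G) or (M). There is $\delta>0$ such that, for every large enough $n$, there exist a set $\SX_C$ of $C=\SO(\log n)$ points and a measure $\mu$, uniform on two of them, for which SBQ-CD gives
\[
\MMD_K^2(\mu,\xi_n)\geq n^{-1+\delta}\,.
\]
\end{thm}

Here $M_C=0$, so that no change of constant can restore \eqref{claim}. On the same instance, SBQ reaches zero error in at most $C=\SO(\log n)$ iterations. The theorem follows from Theorem~\ref{Th:chain} and Lemma~\ref{L:exist} below.

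\subsection{Chains of close pairs}\label{S:chain}

Let $(a_m)_{m\geq0}$ be either the sequence $0.8^m/m!$ or its truncation $(1,\,0.8,\,0.32,\,0,\,0,\ldots)$. For $D\geq2$, let $T$ be the lower triangular matrix with
\[
T_{lj}=(-1)^{l-j}a_{l-j}\,,\qquad 0\leq j\leq l\leq D\,.
\]
Suppose that $\SX_C$ consists of pairs $x_l^+,x_l^-$, $l=0,\ldots,D$, and of a finite set $Z$ of further points, all distinct. Write $\phi(x_l^\pm)=u_l\pm g_l$. Let $U$ be the span of the $u_l$ and of the $\phi(z)$, $z\in Z$, and let $\Pi$ be the orthogonal projector on $U$. Gram--Schmidt orthogonalisation gives orthogonal vectors
\[
G_l=\sum_{j\leq l}B_{lj}\,(g_j-\Pi g_j)\,,\qquad B_{ll}=1\,,\qquad\sigma_l=\|G_l\|>0\,.
\]
We call $\SX_C$ an \emph{$\eta$-chain} when, for one of the two choices of $T$,
\begin{description}
\item[(C1)] $|B_{lj}-T_{lj}|\leq\eta\,2^{j-l}$ for all $j\leq l$;
\item[(C2)] $\sigma_{l+1}\leq\eta\,\sigma_l$ for all $l<D$;
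\item[(C3)] $\|\Pi f\|\,\sum_l\|g_l\|\leq\eta\,\max_{\SX_C}|f|$ for all $f\in\SH_K$;
\item[(C4)] $K(x,x')\geq1-\eta$ when $x$ and $x'$ belong to pairs $l$ and $j$ with $|l-j|\leq1/\eta$;
\item[(C5)] $K(x_1^+,x_1^-)>K(x_1^\pm,x)$ for every candidate $x$ outside pair 1.
\end{description}

\begin{thm}\label{Th:chain}
There is an absolute constant $\eta>0$ such that, on any $\eta$-chain and for $\mu=(\delta_{x_1^+}+\delta_{x_1^-})/2$, SBQ-CD gives
\[
\MMD_K(\mu,\xi_n)\geq\sqrt\eta\;(6/5)^{D-3}\,\sigma_{D-1}\quad\mbox{for all } n\leq\frac{1}{16\,\sigma_{D-1}^2}\,.
\]
\end{thm}

The proof, in Appendix~B, rests on the following mechanism. By (C2) and (C3), the components of the residual along $G_0,G_1,\ldots$ are removed one after the other. By (C4), a step that cancels the residual at one point makes it overshoot at a neighbouring point, and this forces each component to be removed with almost the least possible mass. For $k\geq1$, subtracting $G_k+\frac54G_{k+1}$ takes less mass than subtracting $G_k$. As $\sigma_{k+1}\ll\sigma_k$, the difference hardly shows in the MMD when the choice is made. A residual $M\,G_k$ is thus replaced by $-\frac54M\,G_{k+1}$, and the process starts again.

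\begin{rmk}
The factor $5/4>1$ has the same origin as the instability of linear prediction under a least-absolute-error criterion (Deno\"el and Solvay, 1985); see also Cheng et al.\ (2022) for zeros of $\ell^p$-optimal polynomials inside the unit disc. That small greedy steps make the largest progress per unit of $\ell^1$ length is familiar from forward stagewise regression (Hastie et al., 2007). SBQ-CD takes full steps, and here this property comes from the geometry of the candidates. \fin
\end{rmk}

\subsection{An upper bound}

Let $p=0.535\ldots$ solve $p(2-p)=(1-p)^{(1-p)/(2-p)}$, and set $\kappa=p/(2-p)=0.365\ldots$

\begin{thm}\label{Th:upper}
There is an absolute constant $c$ such that, for any $K$ with $K(x,x)=1$, any probability measure $\mu$ and any finite $\SX_C$, SBQ-CD gives
\[
\MMD_K^2(\mu,\xi_n)\leq M_C^2+c\,n^{-\kappa}\,,\quad n\geq1\,.
\]
\end{thm}

For $M_C=0$ this is the bound of Sil'nichenko (2004). The point of Theorem~\ref{Th:upper} is that the same exponent holds for a target outside the convex hull of the dictionary, with the constant one in front of $M_C^2$. The proof is in Appendix~B.

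\begin{rmk}
Locatello et al.\ (2018) give an $\SO(1/n)$ bound for matching pursuit whose constant involves the radius, in atomic norm, of a level set of the objective. That radius depends on $\SX_C$, so there is no conflict with Theorem~\ref{Th:main}. \fin
\end{rmk}

\section{Random and infinite candidate sets}\label{S:random}

In Theorem~\ref{Th:main} the target is discrete, the candidates are prescribed, and the instance depends on $n$. Part (\textit{i}) below removes the first two features and covers the setting of Example~2 of Pronzato (2021). Part (\textit{ii}) removes the third.

\begin{thm}\label{Th:random}
Let $K$ and $\delta$ be as in Theorem~\ref{Th:main}.\\
(i) For any $\alpha>0$ and every large enough $n$, there are a Gaussian mixture $\mu$ with $\SO(\log n)$ components and an integer $C\geq n$ such that, for $C$ candidates independently sampled from $\mu$, SBQ-CD gives $\MMD_K^2(\mu,\xi_n)\geq M_C^2+n^{-1+\delta}/4$ with probability at least $1-\alpha$.\\
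(ii) There are a locally finite candidate set in $\mathbb{R}^d$ and a probability measure $\mu$ on it for which SBQ-CD gives $\MMD_K^2(\mu,\xi_n)\geq n^{-1+\delta/2}$ for infinitely many $n$.
\end{thm}

\section{Construction of chains}\label{S:examples}

\begin{lemma}\label{L:exist}
Let $K$ be of type (G) or (M), and let $\eta\in(0,1)$. There is $Q>1$ such that, for all $D\geq2$ and all $\sigma\in(0,Q^{-D}]$, there exists an $\eta$-chain with at most $2D+Q$ points and $\sigma_{D-1}=\sigma$.
\end{lemma}

We describe the chains here and check (C1)--(C5) in Appendix~B. By rescaling and restriction to a coordinate subspace, it is enough to treat one value of $\theta$ and the smallest dimension.

\subsection{Example 1: Gaussian kernel on the line}

Take $K(x,x')=\exp[-(x-x')^2/2]$ and
\[
x_l^\pm=ls\pm\varepsilon\,q^l\,,\qquad
Z=\{js,\ js+\zeta:\,-N\leq j<0\}\cup\{js:\,D<j\leq D+N\}\,.
\]
The pairs are equally spaced and shrink geometrically. The ratio $q\simeq-4s^2/15$ is defined in \eqref{q}. We choose successively $s$ small, $N$ large, $\zeta$ small and $\varepsilon$ small. The rows of $B$ are then close to the rescaled prediction-error filter of a stationary sequence, namely the derivatives of a Gaussian process on the lattice $s\mathbb{Z}$ given its values on that lattice. As $s\to0$, this filter tends to $((-0.8)^m/m!)_m$.

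\subsection{Example 2: Mat\'ern 3/2 kernel in dimension three}

Take $\theta=1$, and let $e,e'$ be an orthonormal basis of the plane orthogonal to $\mathbf{1}=(1,1,1)$. For $\varrho$ small, set $Z=\emptyset$, $t_l=\varrho^{2l+2}$ and
\[
x_l^\pm=t_l\mathbf{1}\pm\varepsilon\,v_l\,,\qquad
v_0=e\,,\quad v_1=0.8\,e+\sqrt\varrho\,e'\,,\quad v_l=0.8\,v_{l-1}-0.32\,v_{l-2}\,.
\]
The pairs spiral around the diagonal as they approach the origin, and $B$ is close to the truncated version of $T$. The chain can be placed inside any given cube.

\section{Conclusions}\label{S:concl}

For the Gaussian kernel in any dimension, and for the Mat\'ern 3/2 kernel when $d\geq3$, SBQ-CD has no guarantee of order $1/n$. Kernel herding with suitable step sizes has one at the same cost (Pronzato, 2021), so that optimising an unconstrained weight can do more harm than good.

We have not evaluated $\delta$, and the value given by the proof is small. The worst-case exponent for the Gaussian kernel lies between $0.365\ldots$ and $1-\delta$ and remains unknown. Our instances are designed to be difficult: they do not determine the rate for a fixed smooth density when the search covers the whole domain. The Mat\'ern 3/2 kernel in dimensions one and two is also left open.

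\appendix

\section*{Appendix A: an $\ell^1$ minimisation problem}

The entries of $T^{-1}$ are the Taylor coefficients of $\exp(0.8z)$ or of $1/(1-0.8z+0.32z^2)$, so that
\begin{equation}\label{Tinv}
T_{lj}=\SO(2^{j-l})\,,\qquad (T^{-1})_{lj}=\SO(0.6^{\,l-j})\,.
\end{equation}
Fix $0\leq k<D$. Set $c_0=0$ and $c_k=5/4$ for $k\geq1$, and define
\[
h^*=\eb_k+c_k\eb_{k+1}\,,\qquad w^*=T\TT h^*\,,\qquad J=|w^*|_1\,.
\]
Let $I=\{1,\ldots,D\}$ if $k=0$, and $I=\{k,\ldots,D\}\setminus\{k+1\}$ otherwise. The next lemma provides a dual certificate that $h^*$ minimises $|T\TT h|_1$ under the constraints $h_k=1$ and $h_l=0$ for $l<k$.

\begin{lemma}\label{L:dual}
We have $1\leq J\leq3$, and there is $Y\in[-1,1]^{D+1}$ such that $(TY)_k=J$, $(TY)_l=0$ for $l>k$, $|Y_l|\leq0.85$ for $l\in I$, and $Y_l=\SO(0.6^{\,l-k})$ for $l>k$.
\end{lemma}

\noindent{\em Proof.} Note that $\sum_{m\geq3}a_m\leq0.11$. Suppose first that $k\geq1$. Then $w^*_{k+1}=5/4$, $w^*_k=0$ and $w^*_{k-m}=(-1)^m(a_m-\frac54a_{m+1})$ for $1\leq m\leq k$, where $a_m\geq\frac54a_{m+1}$. Hence $1\leq J\leq3$. Take
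\[
Y_{k-m}=(-1)^m\ \ (1\leq m\leq k)\,,\qquad
Y_k=\frac54\Big(1-\sum_{m=2}^{k+1}a_m\Big)\in[0.7,\,0.85]\,,\qquad Y_{k+1}=1\,.
\]
If $k=0$, then $w^*=\eb_0$ and $J=1$, and we take $Y_0=1$, $Y_1=0.8$. In both cases $(TY)_{k+1}=0$, and we define the remaining $Y_l$ by $(TY)_l=0$. As $Y_l$ is the sign of $w_l^*$ whenever $w_l^*\neq0$, we get $J=Y\TT w^*=(TY)_k$.

For $l\geq k+2$ we have $Y_l=0.8\,Y_{l-1}-0.32\,Y_{l-2}+E_l$, where $|E_l|\leq0.11$ as long as all earlier entries lie in $[-1,1]$. This gives $|Y_{k+2}|\leq0.69$ and, by induction for $l\geq k+3$,
\[
|Y_l|=|0.32\,Y_{l-2}-0.256\,Y_{l-3}+E_l+0.8\,E_{l-1}|\leq0.78\,.
\]
The decay follows from $Y=T^{-1}(TY)$ and \eqref{Tinv}. \carre

\section*{Appendix B: proofs}

\noindent{\em Proof of Theorem~\ref{Th:chain}.} Set $\tau=\eta^{1/4}$. In this proof all constants in $\SO(\cdot)$ are absolute, errors on vectors are measured in $|\cdot|_1$, and $\eta$ is small enough.

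\medskip
(\textit{i}) \emph{Coordinates.} Each residual can be written
\[
r=\Pi r+\sum_ly_l\,G_l=\Pi r+\sum_jw_j\,(g_j-\Pi g_j)\,,\qquad w=B\TT y\,.
\]
We write $y(n)$ for the coordinates of $r_n$, and omit the time index in statements that hold at all times. A step in pair $j$ changes $w$ by $\pm\lambda\,\eb_j$, and a step in $Z$ leaves $w$ unchanged. By (C1), \eqref{Tinv} and a Neumann series, the absolute row sums of $B^{-1}$ are $\SO(1)$. Therefore
\begin{equation}\label{move}
\mbox{steps of total mass $m$ change $y$ by $\SO(m)$.}
\end{equation}
Since $|\ip{r}{g_j}|\leq\lambda$, (C1) and (C3) give
\begin{equation}\label{coord}
\sigma_l^2y_l=\ip{r}{G_l}=\sum_jB_{lj}\big(\ip{r}{g_j}-\ip{\Pi r}{g_j}\big)=\sum_jT_{lj}\ip{r}{g_j}+\SO(\eta\lambda)\,.
\end{equation}
In particular $\sigma_ly_l=\SO(\lambda/\sigma_l)$. Define $\sigma_{-1}=\sum_l\|g_l\|/\eta$. Then (C2) also holds for $l=-1$, and $\|\Pi r\|\leq\lambda/\sigma_{-1}$. For all $k\geq0$ we obtain
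\begin{equation}\label{fast}
f_k(r):=\Big\|\Pi r+\sum_{l<k}y_lG_l\Big\|=\SO(\lambda/\sigma_{k-1})\,.
\end{equation}
Call a time $n$ \emph{$k$-settled} if $f_k(r_n)\leq\tau\|r_n\|$. At any other time $i$, \eqref{fast} shows that $\tau\sigma_{k-1}\lambda_i=\SO(\lambda_i^2/\|r_i\|)$. By \eqref{energy},
\begin{equation}\label{settle}
\mbox{the mass spent from time $n$ until the next $k$-settled time is }
\SO\Big(\frac{\|r_n\|}{\tau\sigma_{k-1}}\Big)\,.
\end{equation}
If there is no such time, the same bound holds for all remaining steps, and $r_i\to0$ geometrically.

\medskip
(\textit{ii}) \emph{Mass spent on one component.} Let $0\leq k<D$, and let $n$ be a $k$-settled time at which
\begin{equation}\label{hyp}
M=|y_k(n)|>0\,,\qquad\sum_{l>k}|y_l(n)|\leq2M\,.
\end{equation}
Then
\begin{equation}\label{start}
\|r_n\|\leq[1+\SO(\tau)]\,\sigma_kM\,,\qquad
\sum_{l<k}|y_l(n)|\leq\|r_n\|\sum_{0\leq l<k}\sigma_l^{-1}=\SO(\eta M)\,.
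\end{equation}
Let $n'>n$ be the first time with $\|r_{n'}\|\leq\tau^2\sigma_kM$. Define the window $W=\{j:|j-k|\leq1/(2\eta)\}$ and $\Lambda_i=\max_{j\in W}|\ip{r_i}{g_j}|$. Let $\chi_i=1$ if step $i$ is made in a pair of $W$, and $\chi_i=1/4$ otherwise.

Suppose that $\chi_i=1$, and for instance that $r_i$ is positive at the selected point. In some pair of $W$ the two values of $r_i$ differ by $2\Lambda_i$, so the smaller one is at most $\lambda_i-2\Lambda_i$. By (C4), the step lowers this value by at least $(1-\eta)\lambda_i$. Hence $\lambda_{i+1}\geq2\Lambda_i-\eta\lambda_i$, which implies
\[
2\,\chi_i\lambda_i\Lambda_i\leq(1/2+\eta)\,\lambda_i^2+\lambda_{i+1}^2/2\,.
\]
This inequality also holds when $\chi_i=1/4$, because $\Lambda_i\leq\lambda_i$. Dividing by $\|r_i\|\geq\|r_{i+1}\|$ and using \eqref{energy}, we get
\begin{equation}\label{zigzag}
\sum_{i\geq n}\chi_i\lambda_i\Lambda_i/\|r_i\|\leq(1+\eta)\,\|r_n\|\,.
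\end{equation}

We next bound $\Lambda_i$ from below. The entries of $w^*$ outside $W$ have $\ell^1$ norm $\SO(\eta)$, so \eqref{coord} gives $|\sigma_k^2y_k+c_k\sigma_{k+1}^2y_{k+1}|\leq J\Lambda+\SO(\eta\lambda)$. Together with \eqref{fast} and (C2), this yields
\[
\sigma_k\|r\|\leq J\Lambda+\SO(\eta\lambda)+\SO\Big(\eta\,\sigma_k^2\sum_{l>k}|y_l|\Big)\,.
\]
Take $n\leq i<n'$, and suppose that the steps $n,\ldots,i-1$ have mass at most $M/\tau$. By \eqref{move}, the last term at time $i$ is $\SO(\tau^3\sigma_k^2M)=\SO(\tau\sigma_k\|r_i\|)$, so that
\begin{equation}\label{witness}
[1-\SO(\tau)]\,\sigma_k\|r_i\|\leq J\Lambda_i+\SO(\eta\lambda_i)\,.
\end{equation}
Multiply by $\chi_i\lambda_i/\|r_i\|$ and sum over these $i$. By \eqref{energy}, \eqref{start} and \eqref{zigzag},
\begin{equation}\label{mass}
\sum_i\chi_i\lambda_i\leq[J+\SO(\tau)]\,M\,.
\end{equation}
These steps, the last one included, thus have mass at most $13M<M/\tau$. By induction on $i$, the supposition holds throughout, and \eqref{mass} is valid for the sum over $n\leq i<n'$. Moreover $n'$ is finite, since \eqref{witness} bounds $\lambda_i/\|r_i\|$ from below.

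\medskip
(\textit{iii}) \emph{The displacement is almost $\ell^1$-optimal.} By the symmetry $r\mapsto-r$ of \eqref{CD}, we may assume that $y_k(n)=M$. Set $h=y(n)-y(n')$ and $\bar w=B\TT h$. We have $\sum_{l\leq k}|y_l(n')|\leq2\tau^2M$ by the definition of $n'$. Hence \eqref{move}, \eqref{start} and \eqref{mass} give
\[
h_k=M+\SO(\tau M)\,,\qquad\sum_{l<k}|h_l|=\SO(\tau M)\,,\qquad|h|_1=\SO(M)\,.
\]
With $Y$ from Lemma~\ref{L:dual}, it follows that
\begin{equation}\label{dual}
Y\TT\bar w=(TY)\TT h+\SO(\eta M)=JM+\SO(\tau M)\,.
\end{equation}
Let $\bar\chi_j=1$ for $j\in W$ and $\bar\chi_j=1/4$ otherwise. As $|\bar w_j|$ does not exceed the mass spent in pair $j$, \eqref{mass} and \eqref{dual} imply
\[
\sum_j(\bar\chi_j-|Y_j|)\,|\bar w_j|\leq\SO(\tau M)\,.
\]
For the indices to the left of $W$, the sum of the $|\bar w_j|$ is $\SO(\tau M)$, by the bounds on $h$ and because $B_{lj}=\SO(2^{j-l})$. For all other indices the factor $\bar\chi_j-|Y_j|$ is nonnegative. It is at least $0.15$ on $I$, since $|Y_j|\leq0.1$ to the right of $W$. Therefore $\sum_{j\in I}|\bar w_j|=\SO(\tau M)$.

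The matrix $(B\TT)^{-1}$ is upper triangular and bounded on $\ell^1$. If $k=0$, we deduce $\sum_{l\geq1}|h_l|=\SO(\tau M)$. If $k\geq1$, we deduce $\sum_{l\geq k+2}|h_l|=\SO(\tau M)$, and then $\bar w_k=h_k-0.8\,h_{k+1}+\SO(\tau M)$ gives $h_{k+1}=\frac54M+\SO(\tau M)$. In both cases,
\begin{equation}\label{stage}
y(n')=y(n)-y_k(n)\,(\eb_k+c_k\eb_{k+1})+\SO(\tau M)\,.
\end{equation}
Also, the steps $n,\ldots,n'-1$ have mass at least $M/2$ by \eqref{dual}, whereas $\sum\lambda_i^2\leq\|r_n\|^2\leq4\sigma_k^2M^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{duration}
n'-n\geq1/(16\,\sigma_k^2)\,.
\end{equation}

\medskip
(\textit{iv}) \emph{Induction.} We have $r_0=u_1$, and by (C5) the first step is made in pair 1, with $\lambda_0=\|u_1\|^2=1-\|g_1\|^2$. Hence $\|r_1\|\leq\|g_1\|$. As $\|g_1\|^2\leq\eta$ by (C4), we get $y(1)=\pm(0.8\,\eb_0+\eb_1)+\SO(\eta)$. By \eqref{settle}, the mass spent until the next $0$-settled time $n_0$ is $\SO(\eta/\tau)$. This time exists, since by \eqref{move} $y$ cannot tend to zero. It satisfies \eqref{hyp} for $k=0$.

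Suppose that $n_k$ is $k$-settled and satisfies \eqref{hyp}, with $M=M_k$, and let $n_k'$ be the corresponding $n'$. By \eqref{settle}, the mass spent from $n_k'$ until the next $(k+1)$-settled time $n_{k+1}$ is $\SO(\tau M_k)$, so \eqref{stage} remains true up to that time. We claim that, for $k\geq1$,
\[
M_k\geq(6/5)^{k-2}\,,\qquad\sum_{l>k}|y_l(n_k)|\leq M_k/100\,.
\]
For $k=1$, \eqref{stage} gives $y(n_1)=\pm\eb_1+\SO(\tau)$. If the claim holds for $k$, then \eqref{stage} gives $M_{k+1}\geq[1.24-\SO(\tau)]M_k\geq\frac65M_k$, and the later coordinates have $\ell^1$ norm at most $[0.01+\SO(\tau)]M_k\leq M_{k+1}/100$. Each $n_{k+1}$ is finite because $y_{k+1}$ stays away from zero.

Finally take $k=D-1$. By \eqref{duration}, any $n\leq1/(16\sigma_k^2)$ is smaller than $n_k'$. As $\|r_n\|$ is nonincreasing, $\|r_n\|>\tau^2\sigma_kM_k$. \carre

\noindent{\em Proof of Lemma~\ref{L:exist}, Example 1.}

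(\textit{i}) \emph{The infinite lattice.} Set $\alpha_j=\phi(js)$ and $\beta_j=\phi'(js)$, $j\in\mathbb{Z}$. The map $\phi(x)\mapsto(t\mapsto\mathrm{e}^{\mathrm{i}xt})$ is an isometry into the $L^2$ space of the standard normal law. For finite sequences $(p_j)$ and $(\tilde p_j)$ with Fourier series $P$ and $\tilde P$, it gives
\[
\Big\|\sum_j(p_j\alpha_j+\tilde p_j\beta_j)\Big\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\sum_{m\in\mathbb{Z}}\nu_m\,|P(\omega)+\mathrm{i}t_m\tilde P(\omega)|^2\,\mathrm{d}\omega\,,
\]
where $t_m=(\omega+2\pi m)/s$ and $\nu_m=\sqrt{2\pi}\,s^{-1}\exp(-t_m^2/2)$. The integrand is a positive definite form in $(P,\tilde P)$, continuous in $\omega$. Hence $(\alpha_j,\beta_j)_j$ is a Riesz sequence, with bounds that depend on $s$ only.

Minimising over $P$, we see that the components $\bar\beta_j$ of the $\beta_j$ orthogonal to all the $\alpha_i$ form a stationary sequence with spectral density
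\[
S(\omega)=\frac{\sum_{m<m'}\nu_m\nu_{m'}(t_m-t_{m'})^2}{\sum_m\nu_m}\,.
\]
This density is smooth, even and positive. For such a density, the Kolmogorov--Szeg\H{o} factorisation (see, e.g., Pourahmadi, 2001) states that the component of $\bar\beta_l$ orthogonal to all $\bar\beta_j$, $j<l$, is $\iota_l=\sum_{m\geq0}\psi_m\bar\beta_{l-m}$, where
\[
\sum_{m\geq0}\psi_mz^m=\exp\Big(-\sum_{m\geq1}\gamma_mz^m\Big)\,,\qquad
\gamma_m=\frac1{2\pi}\int_{-\pi}^\pi\log S(\omega)\,\cos(m\omega)\,\mathrm{d}\omega\,.
\]
The two smallest values of $s|t_m|$ are $|\omega|$ and $2\pi-|\omega|$. Therefore $s^2\log S(\omega)\to-(2\pi-|\omega|)^2/2$ as $s\to0$, uniformly on $[-\pi,\pi]$. It follows that $s^2\gamma_1\to-3$, and that $\gamma_m=\SO(s^{-2})$ uniformly in $m$. Define
\begin{equation}\label{q}
q=0.8/\gamma_1\,.
\end{equation}
Then $\sum_m\psi_mq^mz^m=\exp[-0.8z+\SO(s^2)]$ uniformly for $|z|\leq2$, and Cauchy's estimate gives
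\begin{equation}\label{poisson}
\big|\psi_mq^m-(-0.8)^m/m!\big|\leq(\eta/2)\,2^{-m}\,,\qquad m\geq0\,,
\end{equation}
for $s$ small. We fix $s$ such that \eqref{poisson} holds, $|q|\leq\eta/2$ and $K(0,2s/\eta)\geq1-\eta$.

\medskip
(\textit{ii}) \emph{Truncation.} For $0\leq l\leq D$, let $\iota_l'$ be the component of $\beta_l$ orthogonal to the span of the $\alpha_j$, $-N\leq j\leq D+N$, and the $\beta_j$, $-N\leq j<l$. This span is contained in the one that defines $\iota_l$. It contains the $\alpha_j$ with $|j-l|\leq N$ and the $\beta_j$ with $l-N\leq j<l$. By stationarity and Pythagoras' theorem, $\|\iota_l'-\iota_l\|\to0$ as $N\to\infty$, uniformly in $l$ and $D$. By the Riesz property, the coefficient of $\beta_{l-m}$ in $\iota_l'$ tends to $\psi_m$, uniformly in $l$, $m$ and $D$.

\medskip
(\textit{iii}) \emph{Finite differences.} For $0\leq l\leq D$, replace $\alpha_l$ by $u_l$ and $\beta_l$ by $g_l/(\varepsilon q^l)$. For $-N\leq j<0$, replace $\beta_j$ by $[\phi(js+\zeta)-\phi(js)]/\zeta$. The norms of these changes add up to $\SO(\varepsilon+N\zeta)$, uniformly in $D$. Given the Riesz bounds, the coefficients and norms in (\textit{ii}) change by the same order. The vectors other than the $g_l/(\varepsilon q^l)$ now span $U$, so that $\iota_l'$ becomes $G_l/(\varepsilon q^l)$. We can thus fix $N$, and then $\zeta<s/2$, independently of $D$, such that for all small $\varepsilon$
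\[
|B_{l,l-m}\,q^{-m}-\psi_m|\leq\eta/2\,,\qquad
\frac{\sigma_l}{\varepsilon|q|^l\,\|\iota_0\|}\in[3/4,\,5/4]\,.
\]
With \eqref{poisson}, this proves (C1) and (C2). Conditions (C4) and (C5) hold when $\varepsilon<s/4$. The space $U$ is spanned by $D+3N+1$ vectors with a uniform lower Riesz bound, and their scalar products with $f$ are at most $(2/\zeta)\max_{\SX_C}|f|$ in absolute value. Hence $\|\Pi f\|=\SO(\sqrt D)\max_{\SX_C}|f|$. As $\sum_l\|g_l\|\leq2\varepsilon$, there is $c>0$, depending on $\eta$ only, such that all five conditions hold for $0<\varepsilon\leq c/\sqrt D$.

Finally, $\sigma_{D-1}$ is continuous in $\varepsilon$ and tends to zero with it. At $\varepsilon=c/\sqrt D$ it exceeds $Q^{-D}$ for a suitable $Q\geq3N+2$. \carre

\noindent{\em Proof of Lemma~\ref{L:exist}, Example 2.} Both kernels have a Lipschitz Hessian, so $\phi$ is differentiable and its derivative is H\"older continuous of order $1/2$. For $v\perp\mathbf{1}$, denote by $\partial_v(t)$ the derivative of $\phi$ at $t\mathbf{1}$ in the direction $v$. Differentiation of $K$ gives
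\[
\ip{\partial_v(t)}{\phi(t'\mathbf{1})}=0\,,\qquad
\ip{\partial_v(t)}{\partial_{v'}(t')}=b(t-t')\,v\TT v'\,,
\]
with $b(t)=(1+|t|)\exp(-3|t|)$ for the product kernel and $b(t)=\exp(-\sqrt3\,|t|)$ for the isotropic one. In both cases $b$ is Lipschitz and $1-b(t)\asymp|t|$ near zero.

Set $d_l=\partial_{v_l}(t_l)$ and $R_l=d_l-\partial_{v_l}(0)$. Then $\|R_l\|\asymp\varrho^{l+1}|v_l|$ and
\[
\ip{R_l}{R_j}=\SO\big(\min(t_l,t_j)\,|v_l||v_j|\big)\,,\qquad
\ip{R_l}{\partial_v(0)}=\SO(t_l\,|v_l||v|)\,.
\]
After normalisation, the vectors
\begin{equation}\label{list}
\partial_e(0)\,,\quad\sqrt\varrho\,\partial_{e'}(0)\,,\quad R_0\,,\quad R_1\,,\ \ldots
\end{equation}
therefore have a Gram matrix within $\SO(\varrho)$ of the identity, in operator norm. The vector $v_l$ is the image of $(0.4+0.4\,\mathrm{i})^l$ under a real-linear map whose singular values are of order $1$ and $\sqrt\varrho$. The ratio of consecutive norms in \eqref{list} is thus $\SO(\sqrt\varrho)$, and at least a constant times $\varrho^{3/2}$.

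Let $F_l=\sum_jT_{lj}d_j$, with the truncated $T$. The recurrence for $v_l$ gives
\[
F_0=\partial_e(0)+R_0\,,\qquad F_1=\sqrt\varrho\,\partial_{e'}(0)-0.8R_0+R_1\,,
\]
\[
F_l=0.32R_{l-2}-0.8R_{l-1}+R_l\,,\quad l\geq2\,.
\]
In each case the first term dominates. The normalised $F_l$ thus have a Gram matrix within $\SO(\sqrt\varrho)$ of the identity, and $\|F_{l+1}\|\leq c\sqrt\varrho\,\|F_l\|$ for an absolute $c$. Orthogonalising the $d_l$ is the same as orthogonalising the $F_l$. It gives vectors $F_l+\sum_{j<l}E_{lj}F_j$, of norm comparable to $\|F_l\|$, with
\[
|E_{lj}|\leq2\|F_l\|/\|F_j\|\leq2\,(c\sqrt\varrho)^{l-j}\,.
\]
We fix $\varrho$ so small that (C1) and (C2) hold with $\eta/2$ when $(u_l,g_l)$ is replaced by $(\phi(t_l\mathbf{1}),d_l)$, and that $K(x,x')\geq1-\eta$ for $|x|,|x'|\leq\varrho$.

It remains to return to the pairs. Below, $Q_1,Q_2,Q_3$ depend on $\eta$ and $\varrho$ only. The Gram matrix of the $\phi(t_l\mathbf{1})$ and the $d_l$ is block diagonal, with smallest eigenvalue at least $Q_1^{-D}$. For the $d_l$ this follows from the estimates above. For the $\phi(t_l\mathbf{1})$, smooth bump functions of radius $t_D/2$ centred at the $t_l\mathbf{1}$ form a biorthogonal system. Their norms are at most exponential in $D$, since the Sobolev space $H^6(\mathbb{R}^3)$ is continuously embedded in $\SH_K$.

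Now $u_l=\phi(t_l\mathbf{1})+\SO(\varepsilon)$ and $g_l/\varepsilon=d_l+\SO(\sqrt\varepsilon)$. For $\varepsilon\leq Q_3^{-D}$ with $Q_3$ large, the errors on the $B_{lj}$ and the relative errors on the $\sigma_l/\varepsilon$ are therefore at most $Q_2^D\sqrt\varepsilon$, and $\|\Pi f\|\leq Q_2^D\max_{\SX_C}|f|$. As $\sum_l\|g_l\|=\SO(\varepsilon)$, conditions (C1)--(C5) hold after enlarging $Q_3$. We conclude by continuity in $\varepsilon$, as in Example~1. \carre

\noindent{\em Proof of Theorem~\ref{Th:main}.} Take $\eta$ from Theorem~\ref{Th:chain}, and apply Lemma~\ref{L:exist} with $\sigma=1/(4\sqrt n)$ and $D=\lfloor\log(4\sqrt n)/\log Q\rfloor$. Then $n\,\MMD_K^2(\mu,\xi_n)\geq(\eta/16)(6/5)^{2D-6}$, which exceeds $n^\delta$ for large $n$ if $\delta<\log(6/5)/\log Q$. \carre

\noindent{\em Proof of Theorem~\ref{Th:upper}.} Let $\xi_*^C$ be a probability measure on $\SX_C$ that attains $M_C$. Define
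\[
z=P_\mu-P_{\xi_*^C}\,,\quad\rho_n=r_n-z\,,\quad t_n=1+\sum_{i<n}\lambda_i\,,\quad\Delta_n=\|r_n\|^2-M_C^2\,.
\]
Since $\rho_n$ is the potential of a measure on $\SX_C$ with total variation at most $t_n$, we have $|\ip{r_j}{\rho_n}|\leq\lambda_jt_n$ for all $j$ and $n$. In particular,
\begin{equation}\label{U1}
\Delta_n+\|\rho_n\|^2=2\ip{r_n}{\rho_n}\leq2\lambda_nt_n\,.
\end{equation}
As in Konyagin and Temlyakov (1999) and Sil'nichenko (2004), we compare the residuals at two times $k\leq n$. On the one hand, $\ip{r_k}{r_n}\geq\|r_k\|^2-\lambda_k(t_n-t_k)$. On the other hand, for any third time $j$, $\ip{r_k}{r_n}=\ip{\rho_k}{r_n}+M_C^2+\ip{r_j-\rho_j}{\rho_n}$. Hence
\begin{equation}\label{U2}
\Delta_k\leq\lambda_k(t_n-t_k)+\lambda_nt_k+\lambda_jt_n+\|\rho_j\|\,\|\rho_n\|\,.
\end{equation}

We may assume that $\Delta_0>0$. Let $\Delta(t)$ interpolate the points $(t_n,\Delta_n)$ linearly, stopping at its first zero if there is one. Its slopes are the $-\lambda_n$, which tend to zero if it does not stop. For $x>0$ we can thus define $A(x)=\min_t[\Delta(t)+xt]$, with smallest minimiser $t(x)$. The function $A$ is concave and increasing, with $A'=t$ almost everywhere and $A(1)\leq2$. Both $t(x)$ and $A(x)/x$ are nonincreasing.

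The set $\mathcal{I}=\{x:\Delta(t(x))>0\}$ is an interval that contains $[1,\infty)$. For $x\in\mathcal{I}$, we have $t(x)=t_n$ for some $n$ with $\lambda_n\leq x$, and \eqref{U1} gives $\|\rho_n\|^2\leq2A(x)$ and $A(x)\leq3x\,t(x)$. So $x^{-1/3}A(x)$ is nondecreasing on $\mathcal{I}$.

Let $\beta=(1-p)^{1/(2-p)}$, so that $p\,(\beta+\beta^{p-1})=1$. Fix $x_0\in\mathcal{I}$ with $x_0\leq\beta$. For $x_0/\beta\leq x\leq1$, we apply \eqref{U2} with $t_k=t(x)$, $t_n=t(\beta x)$ and $t_j=t(x_0)$. Its last two terms add up to at most $A(x_0)+2[A(x_0)A(x)]^{1/2}$, and therefore
\begin{equation}\label{U3}
A(x)\leq x\,t(\beta x)+\beta x\,t(x)+3\,(x_0/x)^{1/6}A(x)\,.
\end{equation}
Consider
\[
V(x)=x^{-p}\big[A(\beta x)/\beta+\beta A(x)\big]-p\,\beta^{p-1}\int_{\beta x}^xA(v)\,v^{-p-1}\,\mathrm{d}v\,.
\]
Using $A(v)\leq vA(\beta x)/(\beta x)$ in the integral, together with $p(\beta^{p-1}-1)\leq1-p$, we get $V(x)\geq\beta x^{-p}A(x)$. By \eqref{U3}, almost everywhere,
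\[
xV'(x)=x^{-p}\big[x\,t(\beta x)+\beta x\,t(x)-A(x)\big]\geq-(3/\beta)\,(x_0/x)^{1/6}\,V(x)\,.
\]
Integration gives $V(x_0/\beta)\leq\exp(18/\beta)\,V(1)$. Thus $A(x)\leq c_*x^p$ on $\mathcal{I}\cap(0,1]$, for an absolute $c_*$. To the left of $\mathcal{I}$, $A(x)$ is proportional to $x$, so the bound holds on all of $(0,1]$.

Suppose now that $\Delta_n>0$. If $t_n\geq c_*$, choose $x\leq1$ such that $c_*x^{p-1}=t_n$. Then $t(x)\leq A(x)/x\leq t_n$, and so $\Delta_n\leq A(x)\leq c_*x^p$. This shows that $\Delta_n=\SO(t_n^{-p/(1-p)})$, which is also true when $t_n<c_*$. By \eqref{U1}, $\lambda_n\geq c'\Delta_n^{1/p}$ for an absolute $c'>0$, and hence $\Delta_{n+1}\leq\Delta_n-c'^2\Delta_n^{2/p}$. As long as $\Delta_n$ stays positive, $\Delta_n^{1-2/p}=\Delta_n^{-1/\kappa}$ increases at each step by at least a positive absolute constant. \carre

\noindent{\em Proof of Theorem~\ref{Th:random}.} Let $(\SX^{(n)},\mu^{(n)})$ be the instance of Theorem~\ref{Th:main} for the horizon $n$. Call \emph{$\zeta$-run} a sequence $r_0=P_{\mu^{(n)}}$, $r_{i+1}=r_i-\omega_i\phi(x_i)$, with $x_i\in\SX^{(n)}$ and
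\[
|\omega_i-r_i(x_i)|\leq\zeta\,,\qquad|\omega_i|\geq\max_{\SX^{(n)}}|r_i|-\zeta\,.
\]
As $\SX^{(n)}$ is finite, any sequence of $\zeta$-runs of length at most $n$ with $\zeta\to0$ has a subsequence that converges to a run of \eqref{CD}. Theorem~\ref{Th:main} holds for any choice among ties. There is thus $\zeta_n>0$ such that every $\zeta_n$-run of length at most $n$ ends with $\|r\|^2\geq n^{-1+\delta}/2$. Note also that SBQ-CD always has $\lambda_i\leq\|r_0\|\leq1$.

\medskip
(\textit{i}) Let $\mu$ have a Gaussian component with covariance $\varsigma^2\mathbf{I}_d$ at each point of $\SX^{(n)}$, with positive weights close to those of $\mu^{(n)}$. Choose $C\geq n$ such that every component is sampled with probability at least $1-\alpha/2$. Given $\epsilon>0$, take the weights close enough, and then $\varsigma$ small enough, so that $\|P_\mu-P_{\mu^{(n)}}\|\leq\epsilon$ and, with probability at least $1-\alpha/2$, every candidate $x$ satisfies $\|\phi(x)-\phi(\bar x)\|\leq\epsilon$, with $\bar x$ the centre of its component.

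On these two events $M_C\leq2\epsilon$. Replacing $\mu$ by $\mu^{(n)}$ and each selected point by its centre changes the residuals up to time $n$ by at most $(n+1)\epsilon$, and produces an $(n+2)\epsilon$-run. The result follows for $\epsilon$ small.

\medskip
(\textit{ii}) Choose increasing horizons $n_j$, $j\geq1$, with $n_j^{\delta/2}\geq4^{j+1}$. Translate the corresponding instances so far apart that their union is locally finite and $K\leq\epsilon_j$ between instance $j$ and all the others. Take $\mu=\sum_j2^{-j}\mu^{(n_j)}$. The maximum in \eqref{CD} is attained, since the residuals vanish at infinity.

Up to time $n_j$, the other instances contribute at most $(1+n_j)\epsilon_j$ to the residual on $\SX^{(n_j)}$. For $\epsilon_j$ small, the steps made in $\SX^{(n_j)}$, multiplied by $2^j$, therefore form a $\zeta_{n_j}$-run of length at most $n_j$. Expanding the square, we get
\[
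\|r_{n_j}\|^2\geq4^{-j}n_j^{-1+\delta}/2-2(1+n_j)^2\epsilon_j\,,
\]
which is at least $n_j^{-1+\delta/2}$ for $\epsilon_j$ small. \carre

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Cheng, R., Ross, W.T., and Seco, D. (2022). Zeros of optimal polynomial approximants in $\ell^p_A$. \emph{Advances in Mathematics}, 404.
\item Deno\"el, E. and Solvay, J.-P. (1985). Linear prediction of speech with a least absolute error criterion. \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 33.
\item DeVore, R.A. and Temlyakov, V.N. (1996). Some remarks on greedy algorithms. \emph{Advances in Computational Mathematics}, 5.
\item Hastie, T., Taylor, J., Tibshirani, R., and Walther, G. (2007). Forward stagewise regression and the monotone lasso. \emph{Electronic Journal of Statistics}, 1.
\item Karvonen, T. and Santin, G. (2026). Greedy kernel quadrature: entropy-based rates and optimal convergence of sequential Bayesian quadrature. arXiv:2612.30488.
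\item Klusowski, J.M. and Siegel, J.W. (2023). Sharp convergence rates for matching pursuit. arXiv:2307.07679.
\item Konyagin, S.V. and Temlyakov, V.N. (1999). Rate of convergence of pure greedy algorithm. \emph{East Journal on Approximations}, 5.
\item Livshitz, E.D. and Temlyakov, V.N. (2003). Two lower estimates in greedy approximation. \emph{Constructive Approximation}, 19.
\item Locatello, F., Raj, A., Karimireddy, S.P., R\"atsch, G., Sch\"olkopf, B., Stich, S.U., and Jaggi, M. (2018). On matching pursuit and coordinate descent. arXiv:1803.09539.
\item Mallat, S.G. and Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. \emph{IEEE Transactions on Signal Processing}, 41.
\item Pourahmadi, M. (2001). \emph{Foundations of Time Series Analysis and Prediction Theory}. Wiley.
\item Pronzato, L. (2021). Performance analysis of greedy algorithms for minimising a Maximum Mean Discrepancy. arXiv:2101.07564.
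\item Siegel, J.W. and Xu, J. (2022). Optimal convergence rates for the orthogonal greedy algorithm. \emph{IEEE Transactions on Information Theory}, 68.
\item Sil'nichenko, A.V. (2004). Rate of convergence of greedy algorithms. \emph{Mathematical Notes}, 76.
\end{list}}

\end{document}
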